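# One Random Probe: A Short Proof of Multi-Objective Generalization with Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters are often tuned on validation data against a weighted sum of objectives, such as accuracy and fairness. Li, Zhang, Thrampoulidis, Chen and Oymak showed that, with $h$ hyperparameters and $R$ objectives, $\widetilde O(h+R)$ validation samples serve all weightings at once. Their proof covers both the hyperparameter space and the weight space, takes a union bound, and perturbs in both variables. We prove the full theorem by applying Hoeffding's inequality to one randomly drawn pair of weights and hyperparameters. The proof needs no cover and no perturbation of the weights. It also gives explicit constants and removes the logarithmic factor from $R$.

## 1 Introduction

A network that interpolates its training set looks equally good there under many criteria, so the tradeoff between these criteria has to be settled on held-out data. AutoBalance [1] does this by tuning a training loss against a weighted validation objective. Since the weights may be chosen after seeing the data, one validation set must be reliable for all of them. Theorem 1 of [1] (Appendix C) provides this guarantee.

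To our knowledge, the covering argument of [1] is the only existing proof of that theorem. There is a shorter general argument that bounds each objective separately [3], but it can require order $hR$ samples (see Section 3). This leads to the question:

$$\text{Can the rate } h+R \text{ be read off directly from one scalar tail bound?}$$

We show that it can. Probe the validation set with random weights and random hyperparameters, and raise an alarm if it underestimates their risk. Alarms are rare by Hoeffding's inequality. On the other hand, a validation set that is badly wrong anywhere raises the alarm with probability at least $e^{-\widetilde O(h+R)}$. Such validation sets must therefore be rare too.

**Contributions.**

- We prove Theorem 1 of [1] under its original hypotheses, citing only Hoeffding's inequality (Section 2).
- The resulting bound is explicit and has no logarithm multiplying $R$. It does not require the individual losses to be bounded (Section 3).

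Averaging over a random parameter is an established idea from PAC-Bayesian analysis. Section 4 credits the ingredients we borrow.

### 1.1 Problem Setup for Multi-Objective Validation

A training algorithm maps a hyperparameter $\alpha\in\mathcal H\subset\mathbb R^h$ to a model $f_\alpha$. We condition on the training data and on any randomness of the algorithm, so these models are fixed. The validation set $\mathcal V=(x_j,y_j)_{j=1}^n$ consists of fresh i.i.d. samples from a distribution $\mathcal D$.

Let $\ell_1,\dots,\ell_R$ be losses with finite population risks. For weights $\lambda\in\mathbb R^R$, write $\ell_\lambda=\sum_{i=1}^R\lambda_i\ell_i$ and

$$
\mathcal L_\lambda(f)=\mathbb E_{\mathcal D}\,\ell_\lambda(y,f(x)),\qquad
\mathcal L^{\mathcal V}_\lambda(f)=\frac1n\sum_{j=1}^n\ell_\lambda(y_j,f(x_j)).
$$

For each $\lambda$ in a set $\Lambda\subset\mathbb R^R$, validation selects any minimizer $\widehat\alpha_\lambda$ of $\mathcal L^{\mathcal V}_\lambda(f_\alpha)$ over $\alpha\in\mathcal H$.

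We use Hoeffding's inequality [4] in the following form. If $X_1,\dots,X_n$ are i.i.d. with values in $[-\Xi,\Xi]$ and $s>0$, then

$$
\mathbb P\Big(\mathbb EX_1-\frac1n\sum_{j=1}^nX_j>s\Big)\le e^{-ns^2/(2\Xi^2)}.\tag{1.1}
$$

## 2 Pareto-Efficiency from a Single Random Probe

We work under the stability condition of [1]. Below, $\|\cdot\|$ is the Euclidean norm. If predictions are vectors, $|\cdot|$ denotes any fixed norm on them.

**Assumption 1 (Stability).** *For some $L>0$, the set $\mathcal H$ splits into at most $2^h$ nonempty pieces such that $|f_\alpha(x)-f_{\alpha'}(x)|\le L\|\alpha-\alpha'\|$ whenever $\alpha,\alpha'$ share a piece and $x$ is in the support of $\mathcal D$.*

**Theorem 1 (Multi-objective generalization).** *Let Assumption 1 hold, let $\Lambda$ be bounded, and let $\|\alpha\|\le B$ on $\mathcal H$. Let $\Xi,\Gamma>0$ be such that, for all $\lambda\in\Lambda$, labels $y$ and predictions $\hat y,\hat y'$,*

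$$
|\ell_\lambda(y,\hat y)|\le\Xi,\qquad
|\ell_\lambda(y,\hat y)-\ell_\lambda(y,\hat y')|\le\Gamma|\hat y-\hat y'|.\tag{2.1}
$$

*Put $M=2+8B\Gamma L\sqrt n/\Xi$ and fix $t>0$. With probability at least $1-2e^{-t}$, simultaneously for all $\lambda\in\Lambda$,*

$$
\mathcal L_\lambda(f_{\widehat\alpha_\lambda})\le\inf_{\alpha\in\mathcal H}\mathcal L_\lambda(f_\alpha)+6\,\Xi\sqrt{\frac{2(h\log M+R+t)}{n}}.\tag{2.2}
$$

**Interpretation:** The first condition in (2.1) is the boundedness hypothesis of [1]. The second follows from its hypothesis of bounded derivatives: if these are at most $D$, take $\Gamma\ge D\sup_{\lambda\in\Lambda}\|\lambda\|_1$. The error in (2.2) is $\Xi\sqrt{\widetilde O(h+R+t)/n}$, and $L$ appears only inside a logarithm. Thus (2.2) gives the full statement of [1], at the same confidence level.

**Proof.** Set

$$
s=\Xi\sqrt{\frac{2(h\log M+R+t)}{n}},\qquad r=\frac{\Xi}{4\Gamma L\sqrt n},
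$$

so that $M=2(B+r)/r$ and $4\Gamma Lr\le s$. Let $C$ be the closed convex hull of $\Lambda\cup(-\Lambda)$. Since $\ell_\lambda$ is linear in $\lambda$, (2.1) holds for all $\lambda\in C$. The gap

$$
G(\lambda,\alpha)=\mathcal L_\lambda(f_\alpha)-\mathcal L^{\mathcal V}_\lambda(f_\alpha)
$$

is also linear in $\lambda$. Call $\mathcal V$ *bad* if $G>3s$ somewhere on $C\times\mathcal H$.

**The probe.** Draw a piece $P$ of $\mathcal H$, a point $w$ of the ball $\{\|w\|\le B+r\}$, and a point $u\in C$. The draws are uniform, and independent of each other and of $\mathcal V$. Let $a$ be a point of $P$ with $\|a-w\|<r$ if there is one, and any point of $P$ otherwise.¹ The *alarm* is the event $G(u,a)>s$.

**Alarms are rare.** Applying (1.1) conditionally on $(u,a)$ gives

$$
\mathbb P(\text{alarm})\le M^{-h}e^{-R-t}.\tag{2.3}
$$

**Bad validation sets raise alarms.** Fix a bad $\mathcal V$ and a pair $(\lambda,\alpha)\in C\times\mathcal H$ with $G(\lambda,\alpha)>3s$. With probability at least $2^{-h}\big(r/(B+r)\big)^h=M^{-h}$, we have $\alpha\in P$ and $\|w-\alpha\|<r$. In that case $\|a-\alpha\|<2r$, so replacing $\alpha$ by $a$ changes each of the two risks by at most $2\Gamma Lr$. Hence $G(\lambda,a)>2s$.

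Fix such an $a$. Since $C=-C$, the points $v\in C$ with $G(v,a)\ge0$ make up at least half of $C$. Their midpoints with $\lambda$ lie in $C$, make up at least a fraction $2^{-R-1}$ of it, and satisfy

$$
G\Big(\frac{\lambda+v}{2},a\Big)=\frac{G(\lambda,a)+G(v,a)}2>s.
$$

So, given any bad $\mathcal V$, the alarm has probability at least $M^{-h}2^{-R-1}$. Together with (2.3), this yields

$$
\mathbb P(\mathcal V\text{ is bad})\le 2^{R+1}M^h\,\mathbb P(\text{alarm})\le2e^{-t}.
$$

If $\mathcal V$ is not bad, then $|G|\le3s$ on $C\times\mathcal H$, again because $C=-C$. For all $\lambda\in\Lambda$ and $\alpha\in\mathcal H$, we then have

$$
\mathcal L_\lambda(f_{\widehat\alpha_\lambda})
\le\mathcal L^{\mathcal V}_\lambda(f_{\widehat\alpha_\lambda})+3s
\le\mathcal L^{\mathcal V}_\lambda(f_\alpha)+3s
\le\mathcal L_\lambda(f_\alpha)+6s.\qquad\blacksquare
$$

¹ *Conventions.* Volume on $C$ is taken in its linear span, which has dimension at most $R$ and in which $C$ has positive finite volume (a point mass if $C=\{0\}$). To choose $a$ measurably, fix a dense sequence in each piece and take its first term at distance less than $r$ from $w$, or its initial term if there is none. The bad event is measurable because, by continuity, it can be tested on these sequences and a countable dense subset of $C$.

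## 3 Comparisons with Earlier Arguments

**What has been removed?** We share three things with [1]: Hoeffding's inequality, the Lipschitz estimate in $\alpha$, and the last display of the proof. The two covers, their cardinality bounds and the union bound over their product are gone. The usual bound on a Euclidean cover is itself proved by building a maximal packing and comparing volumes, whereas the probe uses the volume ratio directly.

The perturbation in $\lambda$ is also gone. That step introduces a bound $\bar\Xi$ on the individual losses, which is not among the theorem's stated hypotheses. It leads in [1] to the complexity term

$$
(h+R)\log\frac{B'(\Gamma L+\bar\Xi\sqrt R)\sqrt n}{\Xi}+t,
$$

where $B'$ depends on the radii of $\mathcal H$ and $\Lambda$. We never approximate $\lambda$. By linearity it is enough to move halfway towards it, which costs a factor of $2$ per dimension and gives $h\log M+R+t$.

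**Why not treat the objectives one at a time?** Let $\varepsilon_i$ be the largest absolute gap of the $i$th objective over $\mathcal H$. The excess risk is at most $2\sum_i|\lambda_i|\varepsilon_i$, and one can bound each $\varepsilon_i$ separately, as in [3, Theorem 2]. The following example shows that this route does not give Theorem 1.

Let $(x,y)$ be uniform on $\{1,\dots,h\}\times\{1,\dots,R\}$, let predictions lie in $[0,1]$, and take

$$
\mathcal H=\{0,1\}^h,\qquad f_\alpha(x)=\alpha_x,\qquad \ell_i(y,\hat y)=\mathbf 1\{y=i\}\,\hat y,\qquad\Lambda=[0,1]^R.
$$

Theorem 1 applies with $\Xi=\Gamma=L=1$ and $B=\sqrt h$. For each $i$, consider the $\alpha$ that indicates those $x$ for which $(x,i)$ is absent from $\mathcal V$. Its $i$th validation risk is zero, and its $i$th population risk is the mass of these absent pairs. At most $n$ of the $hR$ pairs occur in $\mathcal V$, so

$$
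\sum_{i=1}^R\varepsilon_i\ge1-\frac{n}{hR}.
$$

At $\lambda=(1,\dots,1)$, the separate bounds are therefore vacuous for all $n\le hR/2$. Theorem 1 reaches any fixed accuracy with $n=\widetilde O(h+R)$.

## 4 Related Work

**Validation and multi-objective learning.** The theorem is due to Li et al. [1], who extend the single-objective guarantee of Oymak, Li and Soltanolkotabi [2]. Súkeník and Lampert [3] transfer bounds for individual objectives to a broad family of scalarizations, including nonlinear ones. Their approach is preferable when the weights lie in the simplex and each loss is bounded by $\Xi$, since it then costs only $\log R$.

**Averaging in place of covering.** Volume ratios enter generalization bounds in the PAC-Bayesian work of Shawe-Taylor and Williamson [5] and Herbrich and Graepel [6]. Uniform priors for Lipschitz losses are treated in [7, Example 4.7]. The closest methods to ours are those of Zhivotovskiy [8, Proposition 2], who replaces a net by uniform measures on enlarged balls, and Liu, Power and Chen [9], who average over random directions to bound Euclidean and operator norms. Both work with exponential moments, using entropy duality and Bessel-function estimates respectively. Here it suffices to bound the probability of one event from above and below.

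**Shrinking and detection.** Shrinking a convex set towards a distinguished point and comparing volumes is the device in Blum and Kalai's analysis of universal portfolios [10]. Bounding a bad event through an independent experiment that detects it follows the ghost-sample argument of Vapnik and Chervonenkis [11]. Our contribution is to combine these ideas into a direct proof of the theorem of [1].

## 5 Conclusions and Future Directions

The multi-objective guarantee behind AutoBalance follows from one tail bound for a random probe. Stability accounts for the term $h\log M$, and linearity in the weights accounts for the term $R$.

**Potential limitations.** We have not optimized the constants or tried to remove the factor $\log n$ that multiplies $h$. As in [1], the theorem concerns weighted sums of expected losses and does not say how to compute the validation minimizer. The midpoint step uses linearity, so extending it to nonlinear scalarizations would need a further argument.
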